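\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{When Is a Liquidation Game a Game of Timing?\\
\large -- A Sharp Threshold for Market Re-Entry --}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the deterministic $N$-player and mean-field liquidation games of Fu, Hager and Horst, with constant permanent impact, in which no player may reverse her trading direction. These authors gave two sufficient conditions under which each player trades on a single time interval. We prove that this property holds for all initial distributions if and only if the solution of a scalar Riccati equation satisfies an explicit inequality. This yields the optimal constants in both conditions. If the inequality is violated by an arbitrarily small margin, then for suitable smooth coefficients and initial positions a buyer's no-trade set can be any compact set of times before the midpoint of the horizon. We also exhibit one market with analytic coefficients in which, by the choice of initial positions alone, any compact subset of an initial time interval is a no-trade set in the mean-field game, and a single buyer re-enters at least $N/10$ times in the $N$-player game for all large $N$.
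\end{abstract}

\section{Introduction}

We study games of portfolio liquidation in which sellers must not buy and buyers must not sell. These games were introduced by Fu, Hager and Horst \cite{FHH}, who solved them by reduction to games of timing. In such a game a player picks an entry time and an exit time, and the constraint is slack in between.

Let $T$ be the horizon, $\eta$ and $\kappa$ the instantaneous and the permanent impact, and $\lambda$ the risk aversion. The reduction is proved in \cite{FHH} when $\lambda\eta$ is non-decreasing, or when $\lambda$ stays below
\begin{equation}\label{eq:lambda0}
\lambda_0=2\big(T^2\|\eta^{-1}\|_\infty^2\|\eta\|_\infty\big)^{-1}e^{-2T\kappa\|\eta^{-1}\|_\infty}.
\end{equation}
We determine exactly how far it extends. Put $k=\kappa/N$ in the game with $N\ge2$ players and $k=0$ in the mean-field game (MFG), and let $A$ solve the Riccati equation
\begin{equation}\label{eq:riccati}
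\dot A_t=\frac{A_t(A_t-k)}{\eta_t}-\lambda_t,\qquad \lim_{t\nearrow T}A_t=\infty .
\end{equation}
We show that the game is a game of timing for every distribution of initial positions if and only if
\begin{equation}\label{eq:criterion}
\lambda_t\eta_t\le 2A_t(A_t-k)\qquad\text{for a.e. }t\in[0,T].
\end{equation}

Both conditions of \cite{FHH} can thus be weakened, but only to a definite point. The product $\lambda\eta$ may decrease, provided that it never falls below half of an earlier value, and no smaller fraction works. For $\eta\equiv1$ the largest constant that can replace \eqref{eq:lambda0} is
\[
\frac{(\kappa/N)^2}{\cosh(\kappa T/N)-1}\quad\text{with $N$ players},\qquad\qquad \frac2{T^2}\quad\text{in the MFG}.
\]
The exponential factor in \eqref{eq:lambda0} is therefore unnecessary in the MFG. A bound that is valid for all $N$ does need such a factor. The best one behaves like $\frac12\kappa^2e^{-\kappa T/2}$ for large $\kappa$.

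Beyond the threshold, it does not help to allow finitely many entries and exits. If the constant $2$ in \eqref{eq:criterion} is replaced by $2+\varepsilon$, a buyer may re-enter the market infinitely often, or be idle exactly on a Cantor set of positive measure. This happens with smooth coefficients and already with two players. Oscillating coefficients are not needed for such behavior. For a fixed market with $\lambda_t=\frac34(1+t)^{-2}$, we obtain it in the MFG by choosing the initial positions. In the same market a buyer's number of re-entries in the $N$-player game can be of order $N$.

\subsection{Portfolio liquidation models}

\subsubsection{Liquidation games}

The cost functional goes back to Almgren and Chriss \cite{AC}. Games with permanent impact and no restriction on the trading direction were solved by Carlin et al.\ \cite{CLV} and Schied and Zhang \cite{SZ} for finitely many players, and by Cardaliaguet and Lehalle \cite{CL} and Fu et al.\ \cite{FGHP} in the mean-field case.

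We borrow two ideas from this literature. A symmetric two-player game decouples into equations for the sum and the difference of the positions \cite[Corollary 2.6]{SZ}. Constant permanent impact cancels when two equilibria are compared \cite[Lemma 4.1]{SZ}, which is an instance of the monotonicity argument of Lasry and Lions \cite{LL}. We use the second fact to make sure that our counterexamples have no other equilibrium.

\subsubsection{Games of timing}

Graewe et al.\ \cite{GHS} and Fu et al.\ \cite{FHH0} solve games with absorption by first identifying exit times. The closest work to ours is \cite{FHH}, which adds entry times. There, a buyer enters when her short position equals the value of a function $\psi$ that depends on the aggregate trading rate. The conditions on $\lambda$ serve to make $\psi$ decreasing, and their necessity is not discussed. We are not aware of an earlier necessary condition.

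For a single agent, it is classical that a monotonicity constraint can create intervals of inaction; see Arrow \cite{Ar} on irreversible investment. Irregular contact sets for smooth data are known in the obstacle problem from Schaeffer \cite{Sch}. As is common for such examples, we prescribe the solution and solve for the data. The additional difficulty in a game is that the price trend is not part of the data. It has to be generated by sellers who behave optimally.

\subsection{Locating the threshold}

\subsubsection{Sufficiency}

A buyer in a falling market weighs the gain from waiting against the risk of her open position. She may therefore buy while the risk is high, stop when it has dropped, and resume near the deadline. We measure her incentive to wait by a function $G^i$. In equilibrium these functions solve a linear Volterra system whose kernels are non-negative, whatever the trading sets are. Its source term is non-negative precisely under \eqref{eq:criterion}. It follows that a buyer's speed, divided by the speed of a player who trades alone, never decreases.

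\subsubsection{Necessity and examples}

For markets with a single type of buyer we reduce the equilibrium to a backward ODE in four variables. The mass of active sellers enters as a control, which may be essentially any non-increasing function. Constant controls show that \eqref{eq:criterion} is necessary. General controls produce prescribed no-trade sets. With $N$ players the control moves in steps of fixed size, and we place the steps near the nodes of a Gauss quadrature rule so that each pair of departing sellers causes one re-entry.

Section \ref{sec:model} states the results. Section \ref{sec:suff} proves that \eqref{eq:criterion} is sufficient, and Section \ref{sec:nec} that it is necessary. The examples are constructed in Section \ref{sec:ex}, and Section \ref{sec:concl} lists open questions.

\section{Model and main results}\label{sec:model}

\subsection{The trading game}

Let $N\in\{2,3,\dots,\infty\}$, where $N=\infty$ stands for the MFG, and let $k:=\kappa/N$. A player with initial position $x$ chooses a rate $\xi$ from
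\[
\mathcal A_x:=\Big\{\xi\in L^2([0,T]):\ \int_0^T\xi_t\,dt=x,\quad \xi\ge0\text{ if }x>0,\quad \xi\le0\text{ if }x\le0\Big\}
\]
and holds $X_t=\int_t^T\xi_s\,ds$ shares at time $t$. She is a seller if $x>0$ and a buyer if $x<0$. Her cost is
\[
\int_0^T\Big(\frac12\eta_t\xi_t^2+\kappa\mu_tX_t+\frac12\lambda_tX_t^2\Big)dt .
\]

For finite $N$ we have $\mu=\frac1N\sum_j\xi^j$. We consider open-loop Nash equilibria and write $\nu$ for the empirical distribution of $x_1,\dots,x_N$. In the MFG the players are indexed by their initial positions, which have distribution $\nu$. Each of them optimizes against a given $\mu$, and in equilibrium $\mu=\int\xi^x\,\nu(dx)$. In both games $\E$ denotes the average over the players, so that $\mu=\E[\xi^j]$. The market is \emph{seller-dominated} if $\int x\,\nu(dx)>0$.

\subsection{Assumptions and main results}

We keep the standing assumptions of \cite{FHH}.

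\begin{ass}
The constant $\kappa$ is positive, $\eta\in C^1([0,T];(0,\infty))$, $\lambda\in L^\infty([0,T];[0,\infty))$, and all initial distributions have a finite first moment.
\end{ass}

By Lemma \ref{lem:char} below there is exactly one equilibrium, and its trading rates are continuous.

\begin{definition}
The \emph{no-trade set} of player $i$ is $\{t\in[0,T]:\xi^i_t=0\}$, and its complement is her \emph{trading set}. A \emph{pause} is a connected component of the no-trade set that has positive length and contains neither $0$ nor $T$. The game with data $(N,T,\kappa,\eta,\lambda)$ is a \emph{game of timing} if, for every initial distribution, every equilibrium trading set is an interval (possibly empty).
\end{definition}

\begin{theorem}\label{thm:main}
For every $N\in\{2,3,\dots,\infty\}$ the following are equivalent.
\begin{itemize}
\item[(a)] The game is a game of timing.
\item[(b)] No buyer has a pause in any seller-dominated market whose initial distribution is supported on at most three points.
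\item[(c)] Condition \eqref{eq:criterion} holds.
\end{itemize}
\end{theorem}

To state the optimal constants we put, for $\ell\ge0$,
\[
\Lambda(\ell):=2\ell+\frac{2\beta^2}{\sinh^2(\beta T)},\qquad \beta:=\sqrt{\ell+k^2/4}.
\]
Expressions that are undefined at $k=0$ or $\beta=0$ are always understood as limits.

\begin{corollary}\label{cor:const}
\begin{itemize}
\item[(i)] The game is a game of timing if, for a.e.\ $t$,
\[
\lambda_t\eta_t\le\frac{k^2}{\cosh\big(k\int_t^T\eta_s^{-1}ds\big)-1}\qquad\text{or}\qquad \lambda_t\eta_t\le2\essinf_{s\in[t,T]}\lambda_s\eta_s .
\]
\item[(ii)] Let $\eta\equiv1$ and $0\le\ell\le\bar\ell$. The game is a game of timing for all $\lambda$ with values in $[\ell,\bar\ell]$ if and only if $\bar\ell\le\Lambda(\ell)$.
\end{itemize}
\end{corollary}

The optimality claims of the introduction follow, because $\Lambda(0)=k^2/(\cosh(kT)-1)$ and $\Lambda(\ell)/\ell\to2$ as $\ell\to\infty$. The next theorem describes what can happen just above these bounds.

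\begin{theorem}\label{thm:above}
Let $\eta\equiv1$, and fix $T,\kappa,\varepsilon>0$ and $N\in\{2,3,\dots,\infty\}$.
\begin{itemize}
\item[(i)] For every compact $F\subset[0,T/2)$ there are a non-negative $\lambda\in C^\infty([0,T])$ with $\lambda\le(2+\varepsilon)A(A-k)$ and a seller-dominated initial distribution on at most three points, such that the buyers have positive mass and their no-trade set is $F$.
\item[(ii)] For every $\ell\ge0$ there is $b>0$ such that, if $F\subset[0,b]$, the function $\lambda$ in (i) can be chosen with values in $[\ell,\Lambda(\ell)+\varepsilon]$.
\end{itemize}
\end{theorem}

In our last result the coefficients are fixed and only the population varies.

\begin{theorem}\label{thm:fixed}
Let $T=9$, $\eta\equiv1$, $\kappa=3$ and $\lambda_t=\frac34(1+t)^{-2}$.
\begin{itemize}
\item[(i)] For every compact $F\subset[0,1]$ there is a compactly supported, seller-dominated initial distribution for the MFG such that the buyers have positive mass and their no-trade set is $F$.
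\item[(ii)] For all sufficiently large finite $N$ there are initial positions for which a buyer has at least $N/10$ pauses in the $N$-player equilibrium.
\end{itemize}
\end{theorem}

\subsection{Characterization of equilibria}

Use $\int_0^t\eta_s^{-1}ds$ as the new time variable. Trading rates are then multiplied by $\eta$, and $(\eta,\kappa,\lambda)$ becomes $(1,\kappa,\lambda\eta)$. Costs are unchanged, and positions and the function $A$ are only reparametrized. \emph{We therefore assume from now on that $\eta\equiv1$.}

The following lemma rests on standard arguments, which are given in Appendix \ref{app}.

\begin{lemma}\label{lem:char}
There is a unique equilibrium. An admissible profile is the equilibrium if and only if there are absolutely continuous functions $p^i$ with
\begin{equation}\label{eq:foc}
\dot p^i=k\xi^i-\lambda X^i-\kappa\mu,\qquad
\xi^i=\begin{cases}p^i\vee0,&x_i>0,\\ p^i\wedge0,&x_i\le0.\end{cases}
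\end{equation}
In equilibrium, the supremum norm and the Lipschitz constant of $\xi^i$ are at most $C(1+|x_i|)$, with $C$ independent of $i$.
\end{lemma}

In particular $\dot\xi^i=\dot p^i\one_{\{\xi^i\ne0\}}$ almost everywhere.

\section{Reduction to a game of timing}\label{sec:suff}

In this section we prove that (c) implies (a) in Theorem \ref{thm:main}.

\subsection{Auxiliary linear equations}

Let
\[
\cL W:=\ddot W-k\dot W-\lambda W,\qquad \cL^*W:=\ddot W+k\dot W-\lambda W .
\]
Let $u$ solve $\cL u=0$ with $u_T=0$ and $\dot u_T=-1$. Up to a factor, this is the position of a player who trades alone. Her rate $\omega:=-\dot u$ satisfies $\dot\omega=k\omega-\lambda u$, so $\omega_t\ge e^{-k(T-t)}$ and $u>0$ on $[0,T)$. The ratio $R:=u/\omega$ solves
\begin{equation}\label{eq:R}
-\dot R=1+kR-\lambda R^2,\qquad R_T=0,
\end{equation}
and the solution of \eqref{eq:riccati} is $A=k+1/R$. The function $w_t:=e^{k(T-t)}u_t$ satisfies $\cL^*w=0$ and $\dot w=-Aw$. We put
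\[
H:=A(A-k),\qquad \gamma:=\frac\lambda H=\frac{\lambda R^2}{1+kR}.
\]
Then $\gamma$ is bounded and tends to $0$ at $T$, and \eqref{eq:criterion} reads $\gamma\le2$.

For every Lipschitz function $f$ we have
\begin{equation}\label{eq:ratio}
\omega\,(f/\omega)'=\dot f-kf+\lambda Rf .
\end{equation}
If $\dot W$ is Lipschitz and $W_T=0$, then integration by parts gives, for $t<T$,
\begin{align}
-\dot W_t-(A_t-k)W_t&=\int_t^T\frac{w_s}{w_t}\,(\cL W)_s\,ds,\label{eq:green1}\\
-\dot W_t-A_tW_t&=\int_t^T\frac{u_s}{u_t}\,(\cL^*W)_s\,ds.\label{eq:green2}
\end{align}

\subsection{The sign condition}

For solutions of their integral equations, the next property is proved in \cite{FHH0,FHH}. We adapt that argument to arbitrary trading sets.

\begin{lemma}\label{lem:sign}
In a seller-dominated market, $\mu>0$ on $[0,T]$, and a seller with $\xi^i_t=0$ has $X^i_t=0$. If $\int x\,\nu(dx)=0$, then every player with $\xi^i_t=0$ has $X^i_t=0$.
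\end{lemma}

\begin{proof}
Let $a_t$ be the proportion of players with $\xi^j_t\neq0$. Averaging \eqref{eq:foc} gives
\begin{equation}\label{eq:mudot}
\dot\mu_t=-(\kappa a_t-k)\mu_t-\lambda_t\Big(\int_t^T\mu_s\,ds-\E\big[X^j_t\one_{\{\xi^j_t=0\}}\big]\Big).
\end{equation}
For a seller we have $\dot p^i\le k(p^i)^++\kappa\mu^-$, and for a buyer the symmetric inequality holds. By Gr\"onwall's inequality, $\xi^i_t=0$ therefore implies
\begin{equation}\label{eq:idle}
-C\int_t^T\mu_s^+\,ds\le X^i_t\le C\int_t^T\mu_s^-\,ds .
\end{equation}

If $\mu_T=0$, then \eqref{eq:mudot} and \eqref{eq:idle} give $|\mu_t|\le C\int_t^T|\mu_s|\,ds$, so $\mu\equiv0$. Suppose that $\mu>0$ on some interval $(t_0,T]$. On this interval $\kappa a\ge k$, because someone trades, and the expectation in \eqref{eq:mudot} is non-positive by \eqref{eq:idle}. Hence $\mu$ is non-increasing there. By continuity, $\mu_T>0$ implies $\mu\ge\mu_T$ on $[0,T]$. The case $\mu_T<0$ is symmetric.

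Thus $\mu$ has the sign of $\int_0^T\mu_t\,dt=\int x\,\nu(dx)$ at all times. The remaining claims follow from \eqref{eq:idle}.
\end{proof}

\subsection{A Volterra system}

Let the market be seller-dominated and define
\[
G^i:=\kappa\mu+\lambda(X^i-R\xi^i),\qquad g^i:=G^i\one_{\{\xi^i=0\}} .
\]
By \eqref{eq:foc} and \eqref{eq:ratio}, almost everywhere,
\begin{equation}\label{eq:G}
-\omega\,(\xi^i/\omega)'=G^i\one_{\{\xi^i\ne0\}},\qquad \cL X^i=\kappa\mu-g^i .
\end{equation}
If $N$ is finite, then some seller $o$ has $\xi^o_T>0$, because $\mu_T>0$. By Lemma \ref{lem:sign} she trades at all times, so $g^o=0$. In the MFG no such player is singled out, and the restrictions $i\ne o$ and $j\notin\{o,i\}$ below are to be omitted.

\begin{proposition}\label{prop:volterra}
For all $i\ne o$ and $t<T$,
\begin{equation}\label{eq:volterra}
G^i_t=\Big(1-\frac{\gamma_t}2\Big)\kappa\mu_t
+\int_t^TK_1(t,s)\,\E\big[G^j_s\one_{\{\xi^j_s\ne0,\ j\notin\{o,i\}\}}\big]ds+\int_t^TK_2(t,s)\,g^i_s\,ds,
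\end{equation}
where the kernels
\[
K_1(t,s)=\frac{\kappa\gamma_t}2\,\frac{\omega_tu_s^2}{\omega_su_t^2},\qquad
K_2(t,s)=\frac{\lambda_t}2\Big(\frac{w_s}{(A_t-k)w_t}+\frac{u_s}{A_tu_t}\Big)
\]
are non-negative and bounded for $t\le s$.
\end{proposition}

\begin{proof}
The kernels are bounded because $u$ and $w$ decrease, $\omega$ is bounded above and away from zero, and $1/A\le1/(A-k)=R$.

Let $N$ be finite and put $\rho:=\kappa\mu-k(\xi^o+\xi^i)$. By \eqref{eq:G},
\[
\cL(X^o-X^i)=g^i,\qquad \cL^*(X^o+X^i)=2\rho-g^i .
\]
Apply \eqref{eq:green1} to the difference and \eqref{eq:green2} to the sum. Multiply the first identity by $A_t$ and subtract $A_t-k$ times the second. The position $X^o_t$ cancels. Using $HR=A$, we obtain
\begin{equation}\label{eq:comb}
\kappa\mu_t+2H_t(X^i_t-R_t\xi^i_t)
=\rho_t-\frac{2\omega_t}{u_t^2}\int_t^T\rho_su_s\,ds+\int_t^T\Big(A_t\frac{w_s}{w_t}+(A_t-k)\frac{u_s}{u_t}\Big)g^i_s\,ds .
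\end{equation}
In the MFG put $\rho:=\kappa\mu$. Then $w=u$, and \eqref{eq:comb} follows by multiplying \eqref{eq:green1} for $W=X^i$ by $-2A_t$.

Since $2\rho u=-(\rho/\omega)(u^2)'$, integration by parts gives
\[
\rho_t-\frac{2\omega_t}{u_t^2}\int_t^T\rho_su_s\,ds=-\frac{\omega_t}{u_t^2}\int_t^Tu_s^2\,(\rho/\omega)'_s\,ds .
\]
Moreover $-\omega(\rho/\omega)'=\kappa\E[G^j\one_{\{\xi^j\ne0,\ j\notin\{o,i\}\}}]$ by \eqref{eq:G}. Multiplying \eqref{eq:comb} by $\gamma_t/2=\lambda_t/(2H_t)$ now yields \eqref{eq:volterra}.
\end{proof}

\begin{proposition}\label{prop:suff}
If $\gamma\le2$ a.e., then the game is a game of timing.
\end{proposition}

\begin{proof}
Lemma \ref{lem:sign} covers markets with $\int x\,\nu(dx)=0$ and the sellers in seller-dominated markets. By symmetry it remains to treat the buyers in a seller-dominated market.

The function $n_t:=\E[(G^i_t)^-\one_{\{i\ne o\}}]$ is bounded by Lemma \ref{lem:char}. The first term in \eqref{eq:volterra} is non-negative, so for $i\ne o$ and a.e.\ $t$,
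\[
(G^i_t)^-\le C\int_t^T\big(n_s+(G^i_s)^-\big)ds .
\]
Averaging over $i$ and applying Gr\"onwall's inequality gives $n=0$ a.e. A second application gives $G^i\ge0$ a.e.\ for each $i\ne o$. By \eqref{eq:G}, $\xi^i/\omega$ is non-increasing. Once a buyer's rate is negative, it therefore stays negative until $T$.
\end{proof}

\section{Equilibria with market re-entry}\label{sec:nec}

\subsection{A backward system}

We now consider markets in which all buyers are identical. Given a constant $m\ge0$ and a bounded measurable function $Q\ge k$, consider
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
\dot S&=-v,&\dot v&=kv-\lambda S-Qy,\\
\dot Z&=-\pi^+,&\dot\pi&=k\pi^+-\lambda Z+y,
\end{aligned}\right.
\qquad y:=v-m\pi^+,\qquad S_T=Z_T=0 .
\end{equation}
Here $Z$ is a buyer's short position and $\pi^+$ her buying rate. Up to the factor $\kappa$, the quantity $m$ is the mass of buyers, $Q$ the mass of active sellers, $S$ the sellers' aggregate position, and $y$ the aggregate trading rate. The system is globally Lipschitz. It has a unique solution for given $(y_T,\pi_T)$, which depends continuously on these values, on $m$, and on $Q$ in the $L^1$ norm.

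\begin{lemma}\label{lem:realize}
Consider a solution of \eqref{eq:sys} with $y_T>0$ and $\pi_T>0$. Then $y\ge y_T$. Suppose in addition that
\begin{itemize}
\item $Q$ is non-increasing, $m>0$, $Q_{T-}>0$ and $Q_{0+}+m\le\kappa$;
\item if $N$ is finite, then $m=k$ and $Q$ takes values in $k\mathbb N$.
\end{itemize}
Then there is a compactly supported, seller-dominated initial distribution whose buyers have mass $m/\kappa$, start from $-Z_0$, and have the equilibrium rate $-\pi^+$. If $Q$ is constant, its support has at most three points.
\end{lemma}

\begin{proof}
Almost everywhere,
\[
\dot y=-\big(Q-k+m\one_{\{\pi>0\}}\big)y-\lambda\big(S-mZ\one_{\{\pi>0\}}\big).
\]
Also $Z\ge0$ and $S_t-mZ_t=\int_t^Ty_s\,ds$. So $y$ is non-increasing on every interval $(t,T]$ on which it is positive, and $y\ge y_T$ follows.

For $\tau\in(0,T]$ let $X^\tau$ solve $\cL X^\tau=y\one_{[0,\tau)}$ with $X^\tau_T=\dot X^\tau_T=0$. Its rate $\xi^\tau=-\dot X^\tau$ vanishes on $[\tau,T]$. For $t<\tau$ it solves
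\[
\xi^\tau_t=\int_t^\tau e^{-k(s-t)}\Big(y_s+\lambda_s\int_s^\tau\xi^\tau_r\,dr\Big)ds,
\]
so it is positive there. Choose the population as follows.
\begin{itemize}
\item Sellers follow $X^\tau$, with $\tau\in(0,T)$ distributed according to the measure $-dQ/\kappa$.
\item Further sellers, of mass $Q_{T-}/\kappa$, follow $X^T+(v_T/Q_{T-})u$.
\item Buyers of mass $m/\kappa$ follow $-Z$, and all other players start from zero.
\end{itemize}
For finite $N$ all masses are multiples of $1/N$.

Let $\tilde S$ be $\kappa$ times the aggregate position of the sellers. Then $\cL\tilde S=Qy=\cL S$, and $\tilde S$ and $S$ have the same value and derivative at $T$. Hence $\tilde S=S$ and $\kappa\mu=y>0$. Condition \eqref{eq:foc} holds for the buyers with $p=-\pi$. It holds for the sellers with $p=\xi$ up to the exit time $\tau$ and $p_t=-\int_\tau^ty_s\,ds$ afterwards. Lemma \ref{lem:char} completes the proof.
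\end{proof}

For $m=Q=k$ the system can be solved explicitly while the buyer trades. Put
\[
\Phi_t:=\int_0^t\Big(1-\frac{\gamma_s}2\Big)\frac{A_sw_s}{\omega_s}\,ds .
\]

\begin{lemma}\label{lem:linear}
Let $m=Q=k$, $y_T=1$ and $\pi_T=\Phi_T-c$. If $\pi^+$ is replaced by $\pi$ throughout \eqref{eq:sys}, then the solution satisfies
\begin{equation}\label{eq:linear}
\pi=\omega(\Phi-c),\qquad Z=R\,(\pi+w/2).
\end{equation}
The solution of \eqref{eq:sys} itself satisfies \eqref{eq:linear} on $[t,T]$ whenever $\pi\ge0$ on $[t,T]$ or $\Phi\ge c$ on $[t,T]$.
\end{lemma}

\begin{proof}
In the linear system, $\cL^*(S-kZ)=0$. The terminal values give $S-kZ=w$, and hence $y=-\dot w=Aw$. Next, $\cL Z=-y=\dot w$, so \eqref{eq:green1} yields $\pi-Z/R=-w/2$. By \eqref{eq:ratio},
\[
\omega(\pi/\omega)'=y-\lambda(Z-R\pi)=Aw-\lambda Rw/2=(1-\gamma/2)Aw .
\]
This proves \eqref{eq:linear}. The last claim follows from uniqueness for the two systems, which agree where $\pi\ge0$.
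\end{proof}

\subsection{The threshold and the optimal constants}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:suff} shows that (c) implies (a), and clearly (a) implies (b).

Suppose that (c) fails. Then $\Phi$ is not non-decreasing, so there is $t_1\in(0,T)$ with $c_*:=\min_{[t_1,T]}\Phi<\Phi_{t_1}$. Since $\gamma$ tends to $0$ at $T$, we also have $c_*<\Phi_T$. Solve \eqref{eq:sys} with the data of Lemma \ref{lem:linear}. For $c=c_*$ we obtain $\pi_{t_1}>0$ and $\pi_T>0$. By continuity these inequalities persist for some $c>c_*$. For this $c$ the function $\pi$ cannot be non-negative on $[t_1,T]$, since it would then equal $\omega(\Phi-c)$, which takes negative values. Thus
\[
\pi_{t_1}>0,\qquad \pi_{t_2}<0,\qquad \pi_T>0\qquad\text{for some }t_2\in(t_1,T).
\]
For finite $N$ we have $2k\le\kappa$, and Lemma \ref{lem:realize} shows that (b) fails. In the MFG we first replace $m=Q=0$ by a positive constant that is small enough to preserve the three inequalities.
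\end{proof}

\begin{remark}
The pause does not depend on the presence of players with zero position. Raising $Q$ to $\kappa-m$ on an initial interval shorter than $t_1$ turns these players into sellers and does not change the solution on $[t_1,T]$.
\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:const}]
We mark the quantities for the constant coefficient $\lambda\equiv\ell$ by a superscript $\ell$. Then
\[
A^\ell_t=\frac k2+\beta\coth(\beta(T-t)),\qquad H^\ell_t=\ell+\frac{\beta^2}{\sinh^2(\beta(T-t))}.
\]
If $\lambda\ge\ell$ a.e.\ on $[t,T]$, then comparison in \eqref{eq:R} gives $R_t\le R^\ell_t$, and hence $H_t\ge H^\ell_t$. Taking $\ell=0$ and $\ell=\essinf_{[t,T]}\lambda$, and undoing the time change, proves (i).

Since $2H^\ell_t\ge2H^\ell_0=\Lambda(\ell)$, the same comparison proves sufficiency in (ii). If $\bar\ell>\Lambda(\ell)$, let $\lambda=\bar\ell$ on $[0,b]$ and $\lambda=\ell$ afterwards. By \eqref{eq:R}, $\sup_{[0,b]}2H\to\Lambda(\ell)$ as $b\to0$. So \eqref{eq:criterion} fails for small $b$.
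\end{proof}

\section{Examples}\label{sec:ex}

Every closed subset of $\mathbb R$ is the zero set of a non-negative smooth function. Given a compact set $F$, take such functions $\chi_1$ for $F$ and $\chi_2$ for the complement of the interior of $F$. Then $\chi:=\chi_1-\chi_2$ is smooth, $\chi^+=\chi_1$ is smooth, and $\{\chi\le0\}=F$. Below, $\pi$ is a positive multiple of $\chi$ on $F$. The trading constraint thus binds strictly on the interior of $F$.

\subsection{Just above the threshold}

\begin{proof}[Proof of Theorem \ref{thm:above}]
For (i) let $\ell=0$ and choose $0<b<b'<T/2$ with $F\subset[0,b]$. For (ii) let $b'=2b$, with $b$ small.

\textbf{Step 1. A critical coefficient.} Let $\phi:[0,T]\to[0,1]$ be smooth with $\{\phi=1\}=[0,b]$ and $\{\phi=0\}=[b',T]$. Recall that $\gamma^\ell=\ell/H^\ell<1$, and define
\[
\gamma^*:=2\phi+(1-\phi)\gamma^\ell,\qquad r_t:=\int_t^T(1-\gamma^*_s)\,ds,\qquad A^*:=\frac k{1-e^{-kr}} .
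\]
With $\gamma^\ell$ in place of $\gamma^*$, the last two formulas give a function $r^\ell$ and the function $A^\ell$. This is because $\frac1k\log\frac{A^\ell}{A^\ell-k}$ has derivative $\gamma^\ell-1$ and vanishes at $T$. We have
\[
r^\ell_t-2(b'-t)^+\le r_t\le r_t^\ell .
\]
So $r>0$ on $[0,T)$ if $b'$ is small. The same holds in case (i), where $r^\ell_t=T-t$ and $b'<T/2$.

With $H^*:=A^*(A^*-k)$ we find $\dot A^*=(1-\gamma^*)H^*$. Thus $A^*$ solves \eqref{eq:riccati} for the smooth coefficient $\lambda^*:=\gamma^*H^*$. This coefficient equals $\ell$ on $[b',T]$, and it exceeds $\ell$ on $[0,b')$ because $H^*\ge H^\ell$. Its maximum tends to $2H_0^\ell=\Lambda(\ell)$ as $b'\to0$. In case (ii) we fix $b$ so small that $\lambda^*\le\Lambda(\ell)+\varepsilon/2$.

The function $\Phi$ associated with $\lambda^*$ vanishes on $[0,b]$ and is strictly increasing on $[b,T]$.

\textbf{Step 2. Prescribing the buyer's rate.} Let $\theta\ge0$ be small. Put $m=Q=k$ for finite $N$, and $m=Q=\theta$ in the MFG. Let $(S^\theta,v^\theta,Z^\theta,\pi^\theta)$ solve \eqref{eq:sys} with coefficient $\lambda^*$, with $\pi^+$ replaced by $\pi$, and with $y_T=1$, $\pi_T=\Phi_T$. This solution is smooth in $(t,\theta)$. By Lemma \ref{lem:linear}, $\pi^0$ vanishes on $[0,b]$ and is positive on $(b,T]$.

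Fix $b<b_1<b_2<b_3<b'$ and a smooth $\zeta:[0,T]\to[0,1]$ that equals $0$ on $[0,b_1]$ and $1$ on $[b_2,T]$. Set
\[
\pi:=(1-\zeta)(\pi^0+\theta\chi)+\zeta\pi^\theta,\qquad Z_t:=\int_t^T\pi^+_s\,ds .
\]
For small $\theta$ we have $\pi^\theta>0$ on $[b_1,T]$. Hence $\pi^+$ is given by the same formula with $\chi^+$ in place of $\chi$. It is smooth, and for $\theta>0$ its zero set is $F$. Also $Z>0$ on $[0,T)$ and $Z=Z^\theta$ on $[b_2,T]$.

\textbf{Step 3. Solving for the coefficient.} On $[b_3,T]$ keep $(S,v,\lambda)=(S^\theta,v^\theta,\lambda^*)$. On $[0,b_3]$ the last equation of \eqref{eq:sys} is equivalent to
\begin{equation}\label{eq:design}
\lambda=\frac{v+(k-m)\pi^+-\dot\pi}{Z}.
\end{equation}
Insert this into the equations for $(S,v)$ and solve them backwards from $(S^\theta_{b_3},v^\theta_{b_3})$. The resulting ODE is smooth in $(t,S,v,\theta)$. For $\theta=0$ its solution is $(S^0,v^0)$, and \eqref{eq:design} returns $\lambda^*$. For small $\theta$ the solution therefore exists on $[0,b_3]$, and $\lambda\to\lambda^*$ uniformly as $\theta\to0$.

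By uniqueness, $(S,v,\lambda)=(S^\theta,v^\theta,\lambda^*)$ on $[b_2,b_3]$ as well. So $\lambda$ is smooth on $[0,T]$. Since $\lambda^*>\ell$ on $[0,b_3]$, we have $\lambda\ge\ell$ for small $\theta$, and in case (ii) also $\lambda\le\Lambda(\ell)+\varepsilon$. By \eqref{eq:R}, $\gamma\to\gamma^*\le2$ uniformly. The theorem follows from Lemma \ref{lem:realize} for small $\theta>0$.
\end{proof}

\subsection{A market with analytic coefficients}

We now take the parameters of Theorem \ref{thm:fixed}. They satisfy
\begin{equation}\label{eq:d}
-\frac{\dot\lambda_t}{\lambda_t}\le2<\kappa,\qquad d_t:=(\log\lambda)''_t-\lambda_t=\frac5{4(1+t)^2}>0 .
\end{equation}
For $k=0$ and $z=(1+t)/10$ one checks that
\[
u_t=5\big(z^{-1/2}-z^{3/2}\big),\qquad \gamma_t=3\Big(\frac{1-z^2}{1+3z^2}\Big)^2 .
\]
Hence $\dot\gamma<0$ on $[0,T)$ and $\gamma_1=108/49>2$. So $\gamma$ crosses the level $2$ at a single time $b_*\in(1,T)$, and it does so transversally.

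\subsubsection{The mean-field game}

\begin{proof}[Proof of Theorem \ref{thm:fixed}(i)]
Given $m$ and a function $\pi$ with Lipschitz derivative, define in turn
\begin{equation}\label{eq:inverse}
Z_t=\int_t^T\pi^+_s\,ds,\quad y=\dot\pi+\lambda Z,\quad v=y+m\pi^+,\quad S_t=\int_t^Tv_s\,ds,\quad Q=\frac{-\dot v-\lambda S}{y}.
\end{equation}
If $y>0$, these functions solve the equations \eqref{eq:sys}. We have to choose $\pi$ and $m$ so that $Q$ meets the conditions of Lemma \ref{lem:realize}.

\textbf{Step 1. A buyer who is indifferent on an interval.} For $\varepsilon>0$ let $(\hat S,\hat v)$ solve
\[
\dot S=-v,\qquad \dot v=-\lambda S-\varepsilon(10-t)v,\qquad S_T=0,\quad v_T=1 .
\]
Then $\hat v\ge1$. Put
\[
\psi_t:=\frac1{\omega_t}\int_t^T\hat v_su_s\,ds,\qquad \hat G:=\hat v-\lambda\psi .
\]
As $\varepsilon\to0$ we have $\hat v\to\omega$ and $\hat G\to(1-\gamma/2)\omega$ in $C^1([0,T])$. Fix $\varepsilon$ so small that there is $b\in(1,T)$ with $\hat G_b=0$, $\hat G'_b>0$, and $\hat G>0$ on $(b,T]$.

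On $[b,T]$ let $Z^0$ solve $\cL Z^0=-\hat v$ with $\dot Z^0_b=0$ and $Z^0_T=0$. This problem is solvable because $\dot u_b\ne0$. Put $\pi^0:=-\dot Z^0$. By \eqref{eq:green1} we have $Z^0-R\pi^0=\psi$, and then \eqref{eq:ratio} gives $\omega(\pi^0/\omega)'=\hat G$. Therefore
\[
\pi^0>0\text{ on }(b,T],\qquad \pi^0_b=\dot\pi^0_b=0,\qquad \ddot\pi^0_{b+}=\hat G'_b>0 .
\]
We extend $\pi^0$ by zero to $[0,b]$.

\textbf{Step 2. The associated sellers.} Apply \eqref{eq:inverse} with $\pi=\pi^0$ and $m=0$. On $(b,T]$ we obtain $y=\hat v$ and $Q_t=\varepsilon(10-t)$. On $[0,b)$ we obtain $y=\lambda Z_b>0$ and, by \eqref{eq:d},
\[
Q=-\frac{\dot\lambda}\lambda-\frac S{Z_b}<2,\qquad \dot Q=-d<0 .
\]
At $b$ we have $Q_{b-}-Q_{b+}=\ddot\pi^0_{b+}/y_b>0$. In summary,
\begin{equation}\label{eq:strict}
\min y>0,\qquad \sup_{t\ne b}\dot Q_t<0,\qquad Q_{b-}>Q_{b+},\qquad Q_T>0,\qquad Q_0<2 .
\end{equation}

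\textbf{Step 3. Perturbation.} Let $\pi:=\pi^0+\theta\chi$ and $m:=\theta\in(0,1)$. Since $F\subset[0,b]$, we have $\pi^+=\pi^0+\theta\chi^+$, and this function has zero set $F$. As $\theta\to0$, the functions in \eqref{eq:inverse} converge to those of Step 2 in $C^1([0,b])$ and in $C^1([b,T])$. So \eqref{eq:strict} persists for small $\theta$, and Lemma \ref{lem:realize} applies.
\end{proof}

\subsubsection{The $N$-player game}

\begin{proof}[Proof of Theorem \ref{thm:fixed}(ii)]
Let $m=k=3/N$. We construct $Q$ backwards in time.

\textbf{Step 1. The last entry.} By \eqref{eq:R}, the function $\gamma$ converges uniformly to its mean-field version as $N\to\infty$. For large $N$ there is thus a last time $b$ with $\gamma_b=2$, and $b\to b_*>1$. Let $Q=k$ on $(b,T]$, $y_T=1$ and $\pi_T=\Phi_T-\Phi_b$. Lemma \ref{lem:linear} gives
\[
\pi>0\text{ on }(b,T],\qquad \pi_b=\dot\pi_b=0,\qquad Z_b=R_bw_b/2 .
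\]
Consider any extension of $Q$ with values in $[k,3]$. The solution of \eqref{eq:sys} is bounded and Lipschitz, $v\ge y\ge1$, and $Z$ is bounded away from zero on $[0,b]$. These bounds, and all $O$-terms below, are uniform in large $N$ and in the extension.

Since $m=k$, we have $\dot\pi=v-\lambda Z$. Put $V:=k-\dot\lambda/\lambda-S/Z$, so that $V\le2+k$. Differentiating and using $\lambda Z=v-\dot\pi$ gives
\begin{equation}\label{eq:triple}
\ddot\pi=v(V-Q)+(k-V)\dot\pi+(kQ+\lambda)\pi^+,\qquad \dot V=-d+\frac{\dot\pi}Z-\frac{S\pi^+}{Z^2}.
\end{equation}
As $\pi>0$ to the right of $b$, we have $\ddot\pi_{b+}\ge0$, and hence $V_b\ge k$.

Call $(t_0,q)$, with $t_0\le b$ and $q\in k\mathbb N$, a \emph{node} if $Q$ has been defined on $(t_0,T]$ as a non-increasing function with values in $k\mathbb N$, and
\[
\pi_{t_0}=\dot\pi_{t_0}=0,\qquad q\ge Q_{t_0+},\qquad \vartheta:=\frac{q-V_{t_0}}k\in\Big[-\frac12,\frac12\Big].
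\]
Rounding $V_b$ to a nearest multiple of $k$ gives a node at time $b$.

\textbf{Step 2. From one node to the next.} Let $(t_0,q)$ be a node, put $\Delta:=k/d_{t_0}$, and suppose that $t_0\ge3\Delta$. Write $t=t_0-\Delta z$ with $z\in[0,3]$. For parameters $0<z_1<z_2<h<3$ let
\[
Q_t:=q+k\one_{\{z>z_1\}}+k\one_{\{z>z_2\}}\le2+4k .
\]
The function $V$ is uniformly Lipschitz on $[0,b]$, so $V-Q=O(k)$ for $z\in[0,3]$. By \eqref{eq:triple} and Gr\"onwall's inequality, $|\pi|+|\dot\pi|=O(k^2)$ there. It follows that $V_t=V_{t_0}+kz+O(k^2)$. Hence $\Pi(z):=\pi_t/(kv_{t_0}\Delta^2)$ satisfies
\begin{equation}\label{eq:Pi}
\Pi''(z)=z-\vartheta-\one_{\{z>z_1\}}-\one_{\{z>z_2\}}+O(k),\qquad \Pi(0)=\Pi'(0)=0 .
\end{equation}
The continuous map
\[
\Psi(z_1,z_2,h):=\Big(\Pi(h),\ \Pi'(h),\ \frac{V_{t_0-\Delta h}-q-2k}k\Big)
\]
therefore differs by $O(k)$ from the polynomial map
\[
\Psi_\vartheta:=\Big(\frac{h^3}6-\frac{\vartheta h^2}2-\sum_{j=1}^2\frac{(h-z_j)^2}2,\quad \frac{h^2}2-\vartheta h-\sum_{j=1}^2(h-z_j),\quad h-\vartheta-2\Big).
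\]

The equation $\Psi_\vartheta=0$ is equivalent to $h=2+\vartheta$, $z_1+z_2=h^2/2$ and $z_1^2+z_2^2=h^3/3$. For $h\in[\frac32,\frac52]$ these equations give
\[
(z_2-z_1)^2=\frac{h^3(8-3h)}{12},\qquad z_1z_2=\frac{h^3(3h-4)}{24},\qquad (h-z_1)(h-z_2)=\frac{h^2(3h^2-16h+24)}{24}.
\]
All three numbers are positive, and $0<z_1+z_2<2h$. So $\Psi_\vartheta$ has a zero with $0<z_1<z_2<h<3$. Its Jacobian $D$ at this zero has determinant $z_2-z_1\ne0$.

By compactness of the range of $\vartheta$, there is $C$ such that, for small $k$, the map $\mathrm{id}-D^{-1}\Psi$ sends the closed ball of radius $Ck$ around this zero into itself. Brouwer's theorem yields a zero of $\Psi$ in that ball. With these parameters we keep $Q$ on $(t_0-\Delta h,t_0]$ and call this interval a \emph{block}. Then $(t_0-\Delta h,q+2k)$ is a node with $\vartheta=0$.

\textbf{Step 3. Counting the pauses.} Repeat Step 2 until $t_0<3\Delta$, and set $Q=q$ on the remaining interval. Since $Q+m\le2+5k\le\kappa$ for large $N$, Lemma \ref{lem:realize} applies.

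In every block except the first one constructed, $\vartheta=0$. Up to $O(k)$ we then have $h=2$ and $z_{1,2}=1\mp1/\sqrt3$, the two Gauss nodes of $[0,2]$. By \eqref{eq:Pi},
\[
\Pi(1/3)=\frac1{162}+O(k),\qquad \Pi(5/3)=-\frac1{162}+O(k).
\]
Each such block thus contains a time at which $\pi<0$, followed by a time at which $\pi>0$. If there are $n$ blocks, the buyer has at least $n-2$ pauses.

The integral of $d$ over each of these blocks is $2k+O(k^2)$. They cover $[0,b]$ up to a set of length $O(k)$, and $\int_0^bd_t\,dt\ge\int_0^1d_t\,dt=5/8$. Hence
\[
n-2\ge\frac5{16k}-O(1)=\frac{5N}{48}-O(1),
\]
which exceeds $N/10$ for large $N$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Condition \eqref{eq:criterion} describes exactly the coefficients for which one entry time and one exit time per player suffice in every population. It can be checked without computing an equilibrium. If its constant is increased, no finite number of entry and exit times suffices in general.

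Several questions remain open. A particular population may trade on intervals even though \eqref{eq:criterion} fails, and we have not characterized these populations. We have also not proved an upper bound that matches the linear growth in Theorem \ref{thm:fixed}(ii). Finally, our proofs use constant permanent impact and a common horizon, and we do not know the threshold when either assumption is dropped.

\appendix

\section{Proof of Lemma \ref{lem:char}}\label{app}

\textbf{Characterization.} Every $\xi\in\mathcal A_x$ satisfies $\int_0^T\xi X\,dt=x^2/2$. A player's own contribution to $\mu$ thus adds a constant to her cost, and her problem is strictly convex. The contribution of the other players to $\kappa\mu$ is $\kappa\mu-k\xi^i$. So $\xi^i$ is optimal if and only if
\begin{equation}\label{eq:vi}
\int_0^T\Big(\xi^i(\xi-\xi^i)+\big(\lambda X^i+\kappa\mu-k\xi^i\big)(X-X^i)\Big)dt\ge0\qquad\text{for all }\xi\in\mathcal A_{x_i}.
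\end{equation}

Let $f_t:=\int_0^t(\lambda X^i+\kappa\mu-k\xi^i)\,ds$. By integration by parts, the left-hand side equals $\int_0^T(\xi^i+f)(\xi-\xi^i)\,dt$. Hence \eqref{eq:vi} says that $\xi^i$ is the $L^2$-projection of $-f$ onto $\mathcal A_{x_i}$. This projection is $(c-f)\vee0$ if $x_i>0$ and $(c-f)\wedge0$ otherwise, where the constant $c$ makes the integral equal to $x_i$. This is \eqref{eq:foc} with $p^i=c-f$.

Since $\|\xi^i\|_{L^1}=|x_i|$ and $|X^i|\le|x_i|$, equation \eqref{eq:foc} bounds the total variation of $\xi^i$ by $C(1+|x_i|)$. The same bound follows for its supremum norm. Then $\mu$ is bounded, and \eqref{eq:foc} gives the Lipschitz estimate.

\textbf{Uniqueness.} Let $D^i$ be the difference of the positions of player $i$ in two equilibria, and let $\bar D=\E[D^j]$. These functions vanish at $0$ and $T$. Adding the two inequalities \eqref{eq:vi} gives
\[
\int_0^T\big((\dot D^i)^2+\lambda(D^i)^2\big)dt\le\kappa\int_0^T\dot{\bar D}\,D^i\,dt .
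\]
The right-hand side has average $\kappa\int_0^T\dot{\bar D}\bar D\,dt=0$. So $D^i=0$ for almost all $i$. Then $\bar D=0$, and the inequality gives $D^i=0$ for all $i$.

\textbf{Existence.} We use Stampacchia's theorem \cite[Theorem II.2.1]{KS}. It states that, for a continuous coercive bilinear form $B$ and a continuous linear functional $l$ on a Hilbert space, every non-empty closed convex set $\mathcal K$ contains a point $D$ with $B(D,D'-D)\ge l(D'-D)$ for all $D'\in\mathcal K$.

Write $X^i=x_iu/u_0+D^i$, and consider the Hilbert space of families $D^i\in H^1_0(0,T)$ with squared norm $\E\int_0^T(\dot D^i)^2dt<\infty$. The admissible profiles in this space form a closed convex set $\mathcal K$ that contains $0$. Since $\cL u=0$, the average of \eqref{eq:vi} over the players is the above inequality with
\[
B(D,\varphi)=\E\int_0^T\Big(\dot D^i\dot\varphi^i+\big(\lambda D^i+k\dot D^i-\kappa\E[\dot D^j]\big)\varphi^i\Big)dt,\qquad
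l(\varphi)=-\frac{\kappa\E[x_j]}{u_0}\int_0^T\omega\,\E[\varphi^i]\,dt .
\]
The terms with $k$ and $\kappa$ vanish for $\varphi=D$, so $B$ is coercive and a solution exists.

Now vary this solution on an arbitrary measurable set of players with bounded initial positions, using the rates $x_i\xi$ with $\xi$ in a countable dense subset of $\mathcal A_1$. This gives \eqref{eq:vi} for almost every player. In the MFG, the remaining null set of players is assigned its best responses, which does not change $\mu$. \qed

\end{document}
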